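\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{One-Bit Quantization for Compressed Sensing:
A Recovery Proof Without Orthant Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Fang, Shen and Li bounds the error of sparse recovery
from one-bit data by the distance between the quantization thresholds
and the unquantized measurements. Its proof rests on an estimate for
the number of orthants that a subspace can meet. This paper gives a
short, self-contained proof that needs no such estimate. For each
support and each set of rows on which the lower isometry bound fails,
we fix one test vector in advance. By following a line segment, we
show that a large error forces the bits on all the other rows to match
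the signs produced by one of these vectors or by its negative. A union
bound then gives the theorem with its original constants, and removes
one term from the required number of measurements.
\end{abstract}

\begin{IEEEkeywords}
One-bit compressed sensing, quantization thresholds, consistent
reconstruction.
\end{IEEEkeywords}

\section{Introduction}
In compressed sensing \cite{CT05,Donoho06}, a signal
$\bs{x}\in\mathbb{R}^n$ with at most $K$ nonzero entries is
reconstructed from the samples
\begin{align}
\bs{y}=\bs{A}\bs{x},
\end{align}
where $\bs{A}\in\mathbb{R}^{m\times n}$ typically has far fewer rows
than columns. Boufounos and Baraniuk \cite{BB08} proposed to keep only
the sign of each sample. Signs can determine the direction of $\bs{x}$
accurately \cite{JLBB13}, but they say nothing about its length. This
is one reason to compare the samples with nonzero thresholds.

Fang, Shen and Li \cite{FSL13} studied how the thresholds affect the
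error; see also the later article \cite{FSYL16}. They assume that
every $\kappa$ rows of $\bs{A}$ satisfy a lower isometry bound on
$2K$-sparse vectors, and that the thresholds differ from $\bs{y}$ by a
vector $\bs{\delta}$ with independent fair signs. Their main theorem
says that, with high probability, the sparsest signal consistent with
the bits is within a fixed multiple of $\|\bs{\delta}\|_2$ of
$\bs{x}$. Their proof first observes that the measurements of a large
error vector must have the signs of $\bs{\delta}$ outside some set of
$\kappa-1$ rows. For each such set and each support, it then counts
all the sign patterns that can occur on the other rows. The count is
imported from \cite{JLBB13}, and is a form of the classical bound on
the number of cells of a hyperplane arrangement \cite{Cover65}. We
know of no earlier proof of the theorem that avoids it.

Nonzero thresholds have since been analyzed in several other settings.
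They are used to estimate the norm in \cite{KSW16}, to obtain
exponential error decay through adaptivity in \cite{BFNPW17}, and to
treat non-Gaussian measurements in \cite{DM21}. These results draw on
the randomness of the matrix, whereas the matrix in \cite{FSL13} is
fixed and obeys no upper isometry bound. Consistent reconstruction
under uniform noise is analyzed in \cite{PW16} by means of coverage
processes on the sphere.

In this paper, we show that the sign patterns need not be counted.
For each support and each exceptional set of rows, \emph{two} patterns
suffice in place of the $2^{2K}\binom{m-\kappa+1}{2K}$ used in
\cite{FSL13}. The point is to retain the quadratic inequality that
makes the exceptional set small, rather than only the size of that
set. When the exceptional set is taken as large as possible, every
solution of this inequality on the given support produces the same
signs on the remaining rows, up to a global flip. Any one solution,
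chosen in advance, can therefore stand in for the error vector.

The starting observation and the union over supports and row sets are
taken from \cite{FSL13}. We also use two standard devices: moving a
point until a new constraint becomes tight, as in linear programming
\cite{BT97}, and choosing a sign to control the cross term of a
quadratic form, as in arguments surrounding the S-lemma \cite{PT07}.
Letting a small index set predict the remaining bits is the principle
of Littlestone and Warmuth's sample compression; see \cite{FW95}.

Section \ref{sec:problem} describes the model. Section
\ref{sec:analysis} states the theorem and compares it with the version
in \cite{FSL13}, and Section \ref{sec:proof} contains the proof.
Section \ref{sec:numerical} evaluates the two measurement conditions,
and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation} \label{sec:problem}
Let $1\le K\le n$, and call a vector $K$-sparse if it has at most $K$
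nonzero entries. Given thresholds $\bs{\tau}\in\mathbb{R}^m$, the
encoder maps the $K$-sparse signal $\bs{x}$ to the bits
\begin{align}
\bs{b}=\sign(\bs{A}\bs{x}-\bs{\tau}).
\end{align}
Here $\sign$ acts entrywise, with $\sign(t)=1$ for $t>0$ and
$\sign(t)=-1$ for $t\le0$. The decoder returns any solution
$\hat{\bs{x}}$ of
\begin{align}
\min_{\bs{z}}\|\bs{z}\|_0\quad\text{s.t.}\quad
\sign(\bs{A}\bs{z}-\bs{\tau})=\bs{b}. \label{opt}
\end{align}
We write $\bs{a}_i^T$ for row $i$ of $\bs{A}$. For
$D\subseteq\{1,\ldots,m\}$, the rows indexed by $D$ form the matrix
$\bs{A}_D$, so that
$\|\bs{A}_D\bs{v}\|_2^2=\sum_{i\in D}(\bs{a}_i^T\bs{v})^2$; the set
$D$ may be empty. As in \cite{FSL13}, logarithms are to base 2.

\section{One-Bit Recovery Guarantee: Analysis} \label{sec:analysis}
Put $\bs{\delta}\triangleq\bs{y}-\bs{\tau}$ and
$\epsilon\triangleq\|\bs{\delta}\|_2$, so that
$\bs{b}=\sign(\bs{\delta})$. Because $\bs{x}$ is feasible in
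(\ref{opt}), every solution is $K$-sparse, and the error
$\bs{h}\triangleq\hat{\bs{x}}-\bs{x}$ is $2K$-sparse. Feasibility of
$\hat{\bs{x}}$ gives $b_i(\bs{a}_i^T\bs{h}+\delta_i)\ge0$, that is,
\begin{align}
b_i\bs{a}_i^T\bs{h}\ge-|\delta_i|,\qquad i=1,\ldots,m.
\label{consistent}
\end{align}
These are the only two properties of $\bs{h}$ that we use.

\begin{theorem} \label{thm}
Let $\bs{x}\in\mathbb{R}^n$ be $K$-sparse. Suppose that, for some
$\mu>0$ and some integer $\kappa$ with $2K\le\kappa\le m$,
\begin{align}
\|\bs{A}_D\bs{u}\|_2^2\ge\mu\|\bs{u}\|_2^2 \label{lower}
\end{align}
whenever $|D|=\kappa$ and $\bs{u}$ is $2K$-sparse. Let the entries of
$\bs{\delta}$ be independent, each positive with probability $1/2$ and
negative with probability $1/2$. Define
\begin{align}
p\triangleq2^{-m}\left(\frac{en}{2K}\right)^{2K}
\left(\frac{2em}{\kappa-1}\right)^{\kappa-1}. \label{p}
\end{align}
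Then, with probability at least $1-2p$, every solution of (\ref{opt})
satisfies
\begin{align}
\|\hat{\bs{x}}-\bs{x}\|_2\le\frac{\epsilon}{\sqrt{\mu}}. \label{error}
\end{align}
In particular, for any $\eta>0$, this holds with probability greater
than $1-\eta$ if $m\ge\kappa+K-1$ and
\begin{align}
&m-2K\log(m-\kappa+1)-(\kappa-1)\log m\nonumber\\
&\ge2K(\log(ne^2)-2\log(2K)+1)+\log(1/\eta)+c, \label{old}
\end{align}
where $c\triangleq(\kappa-1)(\log(e/(\kappa-1))+1)$.
\end{theorem}

The last assertion is \cite[Theorem 1]{FSL13}. The following remarks
compare the two statements and are not needed for the proof.

\emph{Remark 1:} In addition to (\ref{old}), the statement in
\cite{FSL13} asks that $m$ be sufficiently large. Its proof counts the
orthants met by a $2K$-dimensional subspace of
$\mathbb{R}^{m-\kappa+1}$, which presupposes $m\ge\kappa+2K-1$. Our
explicit requirement $m\ge\kappa+K-1$ is weaker.

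\emph{Remark 2:} Some requirement of this kind is necessary, because
(\ref{old}) can also hold for very small $m$. Take $m=\kappa=2K$ and
$2K\le n\le K^2/11$. The left side of (\ref{equiv}) below, which is an
equivalent form of (\ref{old}), is then at most
$\frac12(e^3n/(2K^2))^{2K}$. Hence (\ref{old}) holds with $\eta=1/2$.
Let $\bs{A}=[\bs{I}\ \ \bs{G}]$ with $\bs{G}$ generic. Any $2K$ columns
are independent, so (\ref{lower}) holds for some $\mu>0$. Let
$\delta_i=\pm1$, and let $\bs{x}$ equal $L>\sqrt{2K/\mu}$ in its first
$K$ entries and zero elsewhere. If $b_j=-1$ for some $j\le K$, setting
$x_j$ to zero preserves all the bits. Every solution of (\ref{opt})
then has fewer than $K$ nonzero entries, so its error is at least $L$.
Thus (\ref{error}) holds with probability at most $2^{-K}$.

\emph{Remark 3:} The first assertion of Theorem \ref{thm} gives
success probability greater than $1-\eta$ as soon as
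\begin{align}
m>2K\log\frac{en}{2K}+(\kappa-1)\log\frac{2em}{\kappa-1}
+\log\frac{2}{\eta}. \label{new}
\end{align}
Compared with (\ref{old}), the term $2K\log(e(m-\kappa+1)/K)$ has been
replaced by $1$.

\section{Proof of Theorem \ref{thm}} \label{sec:proof}
Let $S$ range over the subsets of $\{1,\ldots,n\}$ of size
$\min(2K,n)$, and let $V_S$ be the space of vectors supported in $S$.
For $D\subseteq\{1,\ldots,m\}$, define the quadratic form
\begin{align}
Q_D(\bs{v})\triangleq\|\bs{A}_D\bs{v}\|_2^2-\mu\|\bs{v}\|_2^2.
\end{align}
Call $(S,D)$ \emph{weak} if $Q_D$ takes a negative value on $V_S$. By
(\ref{lower}), a weak pair has $|D|\le\kappa-1$. For each weak pair,
fix any one vector $\bs{u}_{S,D}\in V_S$ with $Q_D(\bs{u}_{S,D})<0$.
These test vectors do not depend on $\bs{\delta}$.

\begin{lemma} \label{lem}
If some solution of (\ref{opt}) violates (\ref{error}), then there are
a weak pair $(S,D)$ and a choice of $\bs{u}=\pm\bs{u}_{S,D}$ such that
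\begin{align}
b_i\bs{a}_i^T\bs{u}>0\quad\text{for all }i\notin D. \label{match}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\bs{h}$ be the error of that solution, and fix $S$ with
$\bs{h}\in V_S$. Consider the sets $D$ and vectors $\bs{v}\in V_S$
that satisfy
\begin{align}
Q_D(\bs{v})<0,\qquad
b_i\bs{a}_i^T\bs{v}\ge0\quad\text{for all }i\notin D. \label{pair}
\end{align}
One example is $\bs{v}=\bs{h}$ with $D=\{i:b_i\bs{a}_i^T\bs{h}<0\}$.
Indeed, (\ref{consistent}) gives $|\bs{a}_i^T\bs{h}|\le|\delta_i|$ on
this set, so
$\|\bs{A}_D\bs{h}\|_2^2\le\epsilon^2<\mu\|\bs{h}\|_2^2$.

Now choose $D$ and $\bs{v}$ satisfying (\ref{pair}) with $|D|$ as
large as possible. The pair $(S,D)$ is weak. Choose the sign of
$\bs{u}=\pm\bs{u}_{S,D}$ so that
$\beta\triangleq\bs{v}^T(\bs{A}_D^T\bs{A}_D-\mu\bs{I})\bs{u}\le0$.
Then $Q_D$ is negative on the whole segment from $\bs{v}$ to $\bs{u}$,
since for $0\le t\le1$,
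\begin{align}
&Q_D((1-t)\bs{v}+t\bs{u})\nonumber\\
&\quad=(1-t)^2Q_D(\bs{v})+2t(1-t)\beta+t^2Q_D(\bs{u})<0.
\end{align}

Suppose that (\ref{match}) fails. Then, for some $i\notin D$, the
linear function $b_i\bs{a}_i^T(\cdot)$ is nonnegative at $\bs{v}$ and
nonpositive at $\bs{u}$, so it vanishes on the segment. Let $\bs{w}$
be the first point of the segment, starting from $\bs{v}$, at which
$\bs{a}_j^T\bs{w}=0$ for some $j\notin D$. None of these functions has
changed sign before $\bs{w}$, so $b_i\bs{a}_i^T\bs{w}\ge0$ for all
$i\notin D$. Moreover,
\begin{align}
Q_{D\cup\{j\}}(\bs{w})=Q_D(\bs{w})+(\bs{a}_j^T\bs{w})^2
=Q_D(\bs{w})<0.
\end{align}
Thus $D\cup\{j\}$ and $\bs{w}$ satisfy (\ref{pair}), contradicting the
maximality of $|D|$.
\end{IEEEproof}

The bits $b_i$ are independent fair signs. For fixed $D$ and $\bs{u}$,
the event (\ref{match}) therefore has probability at most $2^{|D|-m}$.
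To count the weak pairs, note that for $1\le k\le N$,
\begin{align}
\sum_{d=0}^{k}\binom{N}{d}
\le\left(\frac{N}{k}\right)^{k}\left(1+\frac{k}{N}\right)^{N}
\le\left(\frac{eN}{k}\right)^{k}. \label{binom}
\end{align}
Hence there are at most $(en/(2K))^{2K}$ sets $S$. (If $n<2K$, there
is only one, and $en/(2K)>1$.) There are also at most
$(em/(\kappa-1))^{\kappa-1}$ sets $D$ with $|D|\le\kappa-1$, and two
signs for $\bs{u}$. By Lemma \ref{lem} and the union bound, the
failure probability is at most
\begin{align}
2\left(\frac{en}{2K}\right)^{2K}
\left(\frac{em}{\kappa-1}\right)^{\kappa-1}2^{\kappa-1-m}=2p.
\end{align}

Finally, exponentiating (\ref{old}) shows that it is equivalent to
\begin{align}
\left(\frac{e(m-\kappa+1)}{K}\right)^{2K}p\le\eta. \label{equiv}
\end{align}
If $m\ge\kappa+K-1$, the factor multiplying $p$ is at least $e^2>2$,
and so $2p<\eta$. This proves the theorem. \hfill$\blacksquare$

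\section{Numerical Results} \label{sec:numerical}
Table \ref{tab} lists the smallest $m\ge\kappa$ that satisfies the
original condition (\ref{old}), and the smallest that satisfies
(\ref{new}), for $\kappa=2K$ and $\eta=0.01$. The entries are
evaluations of the two sufficient conditions and involve no
simulation. In these examples, removing the orthant count lowers the
guaranteed number of measurements by about a third.

\begin{table}[!t]
\centering
\caption{Sufficient numbers of measurements} \label{tab}
\begin{tabular}{cccc}
\hline
$n$ & $K$ & Condition (\ref{old}) & Condition (\ref{new})\\
\hline
50 & 3 & 108 & 66\\
120 & 2 & 81 & 53\\
1000 & 5 & 220 & 147\\
\hline
\end{tabular}
\end{table}

\section{Conclusion} \label{sec:conclusion}
We proved the one-bit recovery theorem of Fang, Shen and Li from a
maximal choice of rows, the expansion of a quadratic form along a
segment, and a union bound. The argument invokes no external result,
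and Lemma \ref{lem} needs neither a dimension count nor a
general-position assumption. Two test vectors take the place of all
the orthants met by a subspace, which both shortens the proof and
weakens the condition on the number of measurements.

\end{document}
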